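# Sample Complexity of Robustifying a Solved Markov Decision Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a tabular Markov decision process has been solved, that only its optimal $q$-function has been kept, and that we now want the solution of its distributionally robust version. We determine how many new simulator calls this takes. Let $H=(1-\gamma)^{-1}$ be the effective horizon, $\delta$ the radius of the Kullback-Leibler ambiguity sets, and $p_\wedge$ the smallest positive nominal probability. For $\delta\le 1/H$, an empirical Bellman operator recentered at the nominal solution gives an $\epsilon$-accurate robust $q$-function and an $\epsilon$-optimal robust policy from $\tilde O(|\mathbf S||\mathbf A|\,\delta H^4(1+\delta/p_\wedge)\epsilon^{-2})$ samples. This cost vanishes linearly in $\delta$, whereas learning from scratch takes order $|\mathbf S||\mathbf A|H^3\epsilon^{-2}$ samples however small $\delta$ is. When $p_\wedge\le 1/(2H)$, we prove that the estimation error is minimax optimal at every sample size, up to logarithms. The saving has two limits. For $\delta\ge 1/H$, the nominal solution is of no help in the worst case. Also, a sup-norm error in the stored $q$-function can be amplified by a factor of order $H$, whatever algorithm is used. The results extend to $\chi_2$ ambiguity sets, with no dependence on $p_\wedge$.

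## 1 Introduction

A policy trained in a simulator is usually deployed in an environment that differs from it. Distributionally robust reinforcement learning (DR-RL) guards against this by optimizing against an adversary, who may replace each transition and reward distribution by any other within Kullback-Leibler (KL) divergence $\delta$.

The statistical theory of DR-RL asks how many calls to the nominal simulator are needed to solve the robust problem to accuracy $\epsilon$. Let $\mathbf S$ and $\mathbf A$ be the state and action spaces, $\gamma$ the discount factor, $H=(1-\gamma)^{-1}$, and $p_\wedge$ the smallest positive nominal probability. Table 1 shows how the dependence on small $\delta$ has developed.

| Given to the learner | Samples per state-action pair, up to logarithms | Origin |
|---|---|---|
| Simulator | $H^4\epsilon^{-2}p_\wedge^{-1}\delta^{-2}$ | Shi and Chi [13] |
| Simulator (with $\delta<p_\wedge/24$) | $H^4\epsilon^{-2}p_\wedge^{-3}$ | S. Wang et al. [17] |
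| Simulator | $H^3\epsilon^{-2}(1+\min\{e^{\delta/p_\wedge},\sqrt\delta/p_\wedge\}+\sqrt\delta H)$ | Y. Wang et al. [18] |
| Simulator | $H^3\epsilon^{-2}(1+\delta^2H/p_\wedge)$ | Corollary 2 |
| Simulator and nominal $q$-function | $\delta H^4\epsilon^{-2}(1+\delta/p_\wedge)$ | Corollary 1 |

*Table 1: Upper bounds for KL ambiguity sets of radius $\delta\le 1/H$.*

### 1.1 Our Motivation

Wang, Si, Blanchet and Zhou [17] pointed out that bounds which diverge as $\delta\downarrow0$ are at odds with the continuity of the robust problem in $\delta$. They proved the first bound that stays finite in this limit. For learning from scratch, the cost cannot tend to zero, since the case $\delta=0$ already needs order $H^3\epsilon^{-2}$ samples per pair [2].

Robustness, however, is often wanted after the nominal problem has been solved. A learner that discards its samples, as the algorithms of [17] do, is then left with a $q$-function. For this learner the case $\delta=0$ is free, and the same continuity suggests that a small radius should be cheap. On the other hand, the nominal $q$-function holds one number per state-action pair, and it does not distinguish a safe action from a risky one with the same mean. This leads to our question:

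*How many new samples does it take to turn the nominal $q$-function into the robust one?*

### 1.2 Our Contributions

Suppose $\delta\le1/H$ and the learner has $n$ new samples per pair. We show that the minimax error, given the nominal $q$-function, is
$$
\tilde\Theta\left(H^2\sqrt{\frac{\delta}{n+H}}+\frac{\delta H^2}{\sqrt{1+np_\wedge}}\right)\tag{1.1}
$$
(Theorems 1 and 2). If $\delta\le p_\wedge$, as in the limited-adversary regime of [17], the first term dominates. Robustifying then costs a fraction $\delta H$ of solving the nominal problem.

The algorithm adapts the recentering step of variance-reduced Q-learning, with the two empirical operators evaluated at *different radii*. It also accepts inexact inputs, such as the solution of an earlier empirical model whose data have been discarded.

Two further results show where the saving ends.

- For $\delta\ge1/H$, learning from scratch reduces to robustifying (Theorem 3). The nominal solution then has no minimax value.
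- Knowing the nominal optimal value function and policy exactly is not enough. The $q$-values of nominally *suboptimal* actions matter, and errors in them are amplified by a factor of order $H$ (Theorem 4).

As a by-product, solving the nominal problem and then robustifying is minimax optimal for learning from scratch when $\delta\le1/H$. In this range it closes the gap between the upper and lower bounds reported in [18].

The lower bound in (1.1) requires the model class to allow transition probabilities of order $1/H$, as the classical hard instances do. Our algorithm stores its new samples, so it is not model-free. We do not optimize logarithmic factors.

### 1.3 Literature Review

**Minimax Sample Complexity of Tabular RL:** The rate $H^3\epsilon^{-2}$ is due to Azar et al. [2], and Zurek and Chen [19] give bounds that are sharp up to constants. We use the total variance argument and self-loop instances of [2], and the leave-one-out construction of Agarwal et al. [1]. Recentering a Bellman operator at a reference point comes from Sidford et al. [15] and Wainwright [16]. It was brought to DR-RL, at a fixed radius, in [17].

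**Robust MDP and RL:** Robust dynamic programming was developed in [8, 12]. The best KL sample bounds known to us are those of [18], and $\chi_2$ sets are treated in [14]. These works learn from scratch. The approximation of a small-radius robust mean by the mean minus a multiple of the standard deviation appears in [3, 9]. The concentration of the sample standard deviation is due to Maurer and Pontil [11].

**Learning with Side Information:** In non-robust RL, Feng et al. [4] study the value of an approximate model, and Golowich and Moitra [5] study predictions of the $q$-function. Herremans et al. [6] add robustness to a model-based agent after training. We know of no earlier sample complexity result for DR-RL given the nominal solution.

## 2 Distributionally Robust Reinforcement Learning with a Warm Start

### 2.1 Nominal and Robust Bellman Operators

We use the model of [17]. The sets $\mathbf S$, $\mathbf A$ and $\mathbf R\subset[0,1]$ are finite. Each pair $(s,a)$ has a transition law $p_{s,a}$ and a reward law $\nu_{s,a}$ on $\mathbf R$. All their positive masses are at least $p_\wedge$.

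Write $\mu[u]=\sum_y\mu(y)u(y)$, and let $\sigma_\mu(u)$ be the standard deviation of $u$ under $\mu$. Define
$$
\mathcal B(p)=\{\mu:D_{\rm KL}(\mu\|p)\le\delta\},\qquad \rho_\delta(p,u)=\min_{\mu\in\mathcal B(p)}\mu[u],
$$
where $D_{\rm KL}(\mu\|p)=\mu[\log(\mu/p)]$. With $v(q)(s)=\max_aq(s,a)$, the robust Bellman operator is
$$
\mathcal T_\delta(q)(s,a)=\rho_\delta(\nu_{s,a},\mathrm{id})+\gamma\rho_\delta(p_{s,a},v(q)).
$$
It is a monotone $\gamma$-contraction. Its fixed point is $q^*_\delta$, and $v^*_\delta=v(q^*_\delta)$. For a stationary deterministic policy $\pi$, we define $q^\pi_\delta$ and $v^\pi_\delta$ in the same way, with $q(s,\pi(s))$ in place of $v(q)(s)$. Then $q^*_\delta=\max_\pi q^\pi_\delta$ [8, 12]. The case $\delta=0$ is the nominal problem.

The empirical operator $\mathbf T_\delta$ replaces $p_{s,a}$ and $\nu_{s,a}$ by empirical measures $\hat p_{s,a}$ and $\hat\nu_{s,a}$ of $n$ samples, drawn independently across pairs.

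We will use the following fact. For any $u,u'$,
$$
\rho_\delta(p,u)-\rho_\delta(p,u')=\mu[u-u']\quad\text{for some }\mu\in\mathcal B(p).\tag{2.1}
$$
Indeed, the left side lies between the minimum and maximum of $\mu[u-u']$ over the convex set $\mathcal B(p)$.

### 2.2 The Robustness Penalty and Its Dual

Define the *penalty* $G(p,u)=p[u]-\rho_\delta(p,u)\ge0$, and let $\psi(x)=e^x-1-x$.

**Lemma 1.** *If $0\le u\le1$ on the support of $p$, then*
$$
G(p,u)=\inf_{\lambda>0,\ \kappa\in[0,1]}J_p(\lambda,\kappa),\qquad J_p(\lambda,\kappa)=\frac{\delta+p[\psi(\lambda(\kappa-u))]}{\lambda}.
$$

*Proof.* KL duality [7, Theorem 1] states that $\rho_\delta(p,u)=\sup_{\lambda>0}-(\delta+\log p[e^{-\lambda u}])/\lambda$. The minimum of $J_p(\lambda,\cdot)$ is attained at $\kappa=-\lambda^{-1}\log p[e^{-\lambda u}]\in[0,1]$, and it equals $p[u]+(\delta+\log p[e^{-\lambda u}])/\lambda$. ∎

The next lemma shows what can be done with no new samples.

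**Lemma 2.** *For every $\pi$, $0\le q^\pi_0-q^\pi_\delta\le\sqrt\delta H^{3/2}$. The same bounds hold for $q^*_0-q^*_\delta$.*

*Proof.* The function $q_\delta^\pi$ is the ordinary $q$-function of $\pi$ in an MDP whose laws lie in the ambiguity sets. By the chain rule, the law of the reward at time $j$ in that MDP has KL divergence at most $(j+1)\delta$ from its nominal law. Pinsker's and Jensen's inequalities bound the difference of values by $\sum_{j\ge0}\gamma^j\sqrt{(j+1)\delta/2}\le\sqrt{\delta/2}\,H^{3/2}$. ∎

### 2.3 Warm Starts and Minimax Errors

For $b\in\mathbb R^{\mathbf S\times\mathbf A}$, let
$$
\|b\|_*=\sup_{\pi,s}E^\pi_s\sum_{j\ge0}\gamma^j|b(S_j,A_j)|,
$$
where the supremum is over all policies and the dynamics are nominal.

**Definition 1.** The *residual* of a warm start $\tilde q\in\mathbb R^{\mathbf S\times\mathbf A}$ is $\epsilon_0=\|\tilde q-\mathcal T_0(\tilde q)\|_*$.

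The function $\tilde q$ is the nominal optimal $q$-function once $\tilde q-\mathcal T_0(\tilde q)$ is added to the rewards. This and the contraction property give
$$
\|\tilde q-q_0^*\|_\infty\le\epsilon_0\le2H\|\tilde q-q_0^*\|_\infty.\tag{2.2}
$$

**Definition 2.** Consider all MDPs on $\mathbf S\times\mathbf A$ with known deterministic rewards in $[0,1]$ and positive transition probabilities at least $p_\wedge$. Let $\mathcal E_{\rm cold}(N)$ be the infimum of all $\epsilon$ for which some algorithm, making at most $N$ adaptive simulator calls, returns $\hat q$ with $\|\hat q-q_\delta^*\|_\infty\le\epsilon$ with probability at least $3/4$ on every such MDP. Define $\mathcal E_{\rm warm}(N)$ in the same way for algorithms that are also given $q_0^*$.

Throughout, $c$ denotes a positive absolute constant that may change from line to line. We put $d=|\mathbf S||\mathbf A|\max\{|\mathbf S|,|\mathbf R|\}$.

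## 3 Recentering Across Radii and Its Optimality

### 3.1 The Robustification Algorithm

Variance-reduced DR Q-learning [17] updates with $\mathbf T_\delta(q)-\mathbf T_\delta(\tilde q)$ plus an estimate of $\mathcal T_\delta(\tilde q)$ from a large batch. At high accuracy, that batch dominates the cost. If we recenter at radius zero and take $\tilde q=q_0^*$, no such batch is needed, because $\mathcal T_0(q_0^*)=q_0^*$.

> **Algorithm 1: Robustification by recentering**
>
> **Input:** a warm start $\tilde q$, a radius $\delta$ and a sample size $n$.
>
> 1. Draw $n$ samples per pair. Form $\mathbf T_\delta$ and $\mathbf T_0$ from the same samples.
> 2. Compute the fixed point $\hat q$ of the $\gamma$-contraction
> $$\mathbf W(q)=\mathbf T_\delta(q)-\mathbf T_0(\tilde q)+\tilde q.$$
>
> **Return** $\hat q$ and a policy $\hat\pi$ that is greedy for $\hat q$.

Step 2 is robust value iteration on the empirical model with shifted rewards. It needs no knowledge of $p_\wedge$ or $\epsilon_0$.

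**Theorem 1.** *Let $0<\delta\le1/H$ and $L=\log(c_0dn/\eta)$, where $c_0$ is a large absolute constant, and suppose $n\ge HL$. Let $\tilde q$ have residual $\epsilon_0$ and be independent of the new samples. With probability at least $1-\eta$,*
$$
\max\left\{\|\hat q-q^*_\delta\|_\infty,\ \|v^*_\delta-v^{\hat\pi}_\delta\|_\infty\right\}\le c\left(\epsilon_0+H^2\sqrt{\frac{\delta L}{n}}+\delta H^2\min\left\{1,\sqrt{\frac{L}{np_\wedge}}\right\}\right).
$$

**Corollary 1.** *Let $\delta\le1/H$. Given $q_0^*$, an $\epsilon$-accurate robust $q$-function and an $\epsilon$-optimal robust policy can be found with probability at least $1-\eta$ from*
$$
\tilde O\left(\frac{|\mathbf S||\mathbf A|\,\delta H^4}{\epsilon^2}\left(1+\frac\delta{p_\wedge}\right)\right)
$$
*samples. The term $\delta/p_\wedge$ can be dropped if $\epsilon$ exceeds a large constant times $\delta H^2$.*

*Proof.* If $\epsilon\ge\sqrt\delta H^{3/2}$, return $q_0^*$ and its greedy policy, and use Lemma 2. Otherwise $\delta H^4\epsilon^{-2}>H$, so the condition $n\ge HL$ in Theorem 1 adds no cost. ∎

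The warm start need not be exact. The solution of an earlier empirical model has a residual of the same order as its usual error bound.

**Proposition 1.** *Let $\tilde q$ be the fixed point of a nominal empirical operator built from $m\ge HL$ samples per pair, where $L=\log(c_0dm/\eta)$. Then $\epsilon_0\le c\sqrt{H^3L/m}$ with probability at least $1-\eta$.*

Suppose those $m$ samples have been discarded and $\delta\le\min\{p_\wedge,1/H\}$. Then $\tilde O(\delta Hm)$ new samples per pair give the robust solution to the same order of accuracy. Counting both stages gives the following bound.

**Corollary 2.** *For $\delta\le1/H$ and $\epsilon\le H$, the guarantees of Corollary 1 hold with no warm start from $\tilde O(|\mathbf S||\mathbf A|H^3\epsilon^{-2}(1+\delta^2H/p_\wedge))$ samples.*

Since $\delta^2H\le\delta$, this is never larger than the bound of [18] in Table 1. At $\delta=p_\wedge=1/H$ it is smaller by a factor $\sqrt H$.

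### 3.2 Lower Bounds and the Limits of a Warm Start

**Assumption 1.** We have $\gamma\ge0.95$, $|\mathbf S|\ge4$, $0<\delta\le1/H$ and $p_\wedge\le1/(2H)$.

**Theorem 2.** *Under Assumption 1, for every integer $n\ge1$ and $N=n|\mathbf S||\mathbf A|$,*
$$
\mathcal E_{\rm warm}(N)=\tilde\Theta\left(H^2\sqrt{\frac\delta{n+H}}+\frac{\delta H^2}{\sqrt{1+np_\wedge}}\right),
$$
$$
\mathcal E_{\rm cold}(N)=\tilde\Theta\left(\sqrt{\frac{H^3}{n+H}}+\frac{\delta H^2}{\sqrt{1+np_\wedge}}\right).
$$
*In the lower bounds, the first terms lose only a constant factor. The second terms lose a factor of order $\log^2(e+\delta/p_\wedge)$.*

The nominal solution therefore multiplies the classical error term by $\sqrt{\delta H}$. It leaves the term caused by rare transitions unchanged. The theorem includes policy evaluation, where $|\mathbf A|=1$.

At $\delta=1/H$ the two rates meet. For larger radii, a reduction shows that the warm start does not help.

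**Theorem 3.** *Let $\gamma\ge3/4$, $\delta\ge1/H$ and $p_\wedge\le1/4$. There is an integer $k_0\le6(1+\sqrt{p_\wedge/\delta})$ such that, for every $N$,*
$$
\mathcal E_{\rm cold}(N;|\mathbf S|,|\mathbf A|)\le32\,\mathcal E_{\rm warm}(N;|\mathbf S|+k_0,|\mathbf A|+1).
$$

Finally, by (2.2), a sup-norm error $\zeta$ in the warm start contributes up to order $H\zeta$ in Theorem 1. No algorithm avoids this amplification.

**Theorem 4.** *Let Assumption 1 hold and $|\mathbf A|\ge2$. Suppose that, in Definition 2, the learner is given some $\tilde q$ in place of $q_0^*$. It is promised that $\|\tilde q-q_0^*\|_\infty\le\zeta$, that $v(\tilde q)=v_0^*$, and that $\tilde q$ has the same greedy actions as $q_0^*$. The minimax error with $n|\mathbf S||\mathbf A|$ calls is then at least*
$$
c\min\left\{H\zeta,\ \sqrt{H^3/n},\ \sqrt\delta H^{3/2}\right\}.
$$

Thus, for $\epsilon$ below a constant times $\sqrt\delta H^{3/2}$, there is a threshold at $\zeta\asymp\epsilon/H$. If $\zeta$ is a small multiple of $\epsilon/H$, the rate of Corollary 1 holds. If it is a large multiple, order $H^3\epsilon^{-2}$ samples per pair are needed again.

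### 3.3 Overview of the Analysis

The error of $\mathbf W$ at $q_\delta^*$ has three parts: the residual of the warm start, the sampling error of the penalty $G$, and the sampling error of the mean of $v(\tilde q)-v_\delta^*$.

The penalty concentrates faster than the robust mean by a factor $\sqrt\delta$, apart from a term due to rare transitions (Proposition A.1).

For the third part, Lemma 2 and a contraction argument would give only $\delta H^5\epsilon^{-2}$ samples. To remove a factor $H$, we observe that $v(\tilde q)-v_\delta^*$ is nearly a supermartingale under the nominal dynamics, up to the robust suboptimality gap of the action taken. Its variances can therefore be summed, and the excess is charged to those gaps.

This yields a potential function for the nominal dynamics. A concave transformation turns it into a potential for every law in the empirical ambiguity sets (Lemma B.2). That step uses $\delta\le1/H$.

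The lower bounds use states with equal nominal values and different risks. Transition probabilities among such states leave no trace in $q_0^*$.

## 4 Extension: $\chi_2$ Divergence Ambiguity Sets

Following [17], replace the KL divergence by $D_{\chi_2}(\mu\|p)=\frac12p[(\mu/p-1)^2]$ for $\mu\ll p$. Rare transitions then have no effect on the rate.

**Theorem 5.** *For $\chi_2$ ambiguity sets, Theorem 1 holds without its last term, and Theorems 3 and 4 hold as stated. Under Assumption 1,*
$$
\mathcal E_{\rm warm}(n|\mathbf S||\mathbf A|)=\tilde\Theta\left(H^2\sqrt{\delta/(n+H)}\right).
$$

## References

1. A. Agarwal, S. Kakade and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.
2. M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
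3. J. Duchi and H. Namkoong. Variance-based regularization with convex objectives. *JMLR*, 2019.
4. F. Feng, W. Yin and L. F. Yang. How does an approximate model help in reinforcement learning? Preprint, 2019.
5. N. Golowich and A. Moitra. Can Q-learning be improved with advice? *COLT*, 2022.
6. S. Herremans, A. Anwar and S. Mercelis. Post-hoc robustness for model-based reinforcement learning. arXiv:2606.03521, 2026.
7. Z. Hu and L. J. Hong. Kullback-Leibler divergence constrained distributionally robust optimization. *Optimization Online*, 2013.
8. G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 2005.
9. H. Lam. Robust sensitivity analysis for stochastic systems. *Mathematics of Operations Research*, 2016.
10. T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
11. A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
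12. A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 2005.
13. L. Shi and Y. Chi. Distributionally robust model-based offline reinforcement learning with near-optimal sample complexity. Preprint, 2022.
14. L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist and Y. Chi. The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589, 2023.
15. A. Sidford, M. Wang, X. Wu, L. Yang and Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.
16. M. J. Wainwright. Variance-reduced Q-learning is minimax optimal. Preprint, 2019.
17. S. Wang, N. Si, J. Blanchet and Z. Zhou. Sample complexity of variance-reduced distributionally robust Q-learning. arXiv:2305.18420, 2023.
18. Y. Wang, Z. Deng, N. D. Bastian and S. Zou. Improved sample complexity of robust reinforcement learning with KL uncertainty sets. arXiv:2611.33592, 2026.
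19. M. Zurek and Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

# Appendices

## A The Empirical Penalty: KL Case

Let $p$ be a law on a finite set $Y$ with positive masses at least $p_\wedge$, and let $\hat p$ be its empirical measure from $n$ samples. Fix $L\ge1$ and put $t=\sqrt{L/n}$. Write $\operatorname{sp}(u)$ for the maximum minus the minimum of $u$ on the support of $p$.

For fixed $u$, Bernstein's inequality gives, with probability at least $1-2e^{-L}$,
$$
|(\hat p-p)[u]|\le2t\,\sigma_p(u)+t^2\operatorname{sp}(u).\tag{A.1}
$$
If (A.1) holds for both $u$ and $(u-p[u])^2$, then
$$
|\sigma_{\hat p}(u)-\sigma_p(u)|\le6t\operatorname{sp}(u).\tag{A.2}
$$
To see this, scale so that $\operatorname{sp}(u)=1$, and write $\sigma,\hat\sigma$ for the two standard deviations. The function $(u-p[u])^2$ has standard deviation at most $\sigma$. Since
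$$
\hat\sigma^2-\sigma^2=(\hat p-p)[(u-p[u])^2]-((\hat p-p)[u])^2,
$$
we get $|\hat\sigma^2-\sigma^2|\le4t\sigma+2t^2$. If $\sigma\ge t$, divide by $\hat\sigma+\sigma$. Otherwise take square roots.

**Lemma A.1.** *For every law $p$ and function $u$,*
$$
-2\delta\operatorname{sp}(u)\le G(p,u)-\sqrt{2\delta}\,\sigma_p(u)\le\delta\operatorname{sp}(u).
$$

*Proof.* We may assume that $u$ ranges from $0$ to $1$ and that $\sigma=\sigma_p(u)>0$. Put $\lambda=\sqrt{2\delta}/(\sigma+\sqrt{2\delta})<1$.

For $|x|\le\lambda$ we have $\psi(x)\le x^2/(2(1-\lambda))$. Lemma 1 with $\kappa=p[u]$ gives
$$
G(p,u)\le\frac\delta\lambda+\frac{\lambda\sigma^2}{2(1-\lambda)}=\sqrt{2\delta}\,\sigma+\delta.
$$
For the lower bound, let $\mu$ have density $1-\lambda(u-p[u])$ with respect to $p$. This density is at least $1-\lambda$, so Taylor's theorem gives $D_{\rm KL}(\mu\|p)\le\lambda^2\sigma^2/(2(1-\lambda))\le\delta$. Hence $G(p,u)\ge\lambda\sigma^2\ge\sqrt{2\delta}\,\sigma-2\delta$. ∎

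**Lemma A.2.** *Suppose $\delta\le1/H$ and $t^2\le1/H$. Every $\mu\in\mathcal B(p)$ satisfies, for all $u$,*
$$
|\mu[u]-p[u]|\le4\sigma_p(u)/\sqrt H+11\operatorname{sp}(u)/H.
$$
*For fixed $u$, the same bound holds for all $\mu\in\mathcal B(\hat p)$ with probability at least $1-4e^{-L}$.*

*Proof.* The first claim is Lemma A.1 applied to $\pm u$. For the second, apply Lemma A.1 to $\hat p$ and use (A.1) and (A.2). This bounds the left side by $(2t+\sqrt{2\delta})\sigma_p(u)+(t^2+6t\sqrt{2\delta}+\delta)\operatorname{sp}(u)$. ∎

**Proposition A.1.** *Let $e_n=t\sqrt\delta+\delta\min\{1,t/\sqrt{p_\wedge}\}$. For fixed $u$, with probability at least $1-(2|Y|+4)e^{-L}$,*
$$
|G(\hat p,u)-G(p,u)|\le c\,e_n\operatorname{sp}(u).
$$

*Proof.* We may assume that $u$ ranges from $0$ to $1$ on the support of $p$. Work on the event where (A.1) holds for $u$, for $(u-p[u])^2$, and for the indicator of each point. Put $\sigma=\sigma_p(u)$ and $\theta=3t/\sqrt{p_\wedge}$.

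Lemma A.1 and (A.2) give $|G(\hat p,u)-G(p,u)|\le6t\sqrt{2\delta}+3\delta$. This suffices if $\theta>1/2$.

Now let $\theta\le1/2$. Then $|\hat p(y)-p(y)|\le\theta p(y)$ for every $y$. Since $\psi\ge0$,
$$
(1-\theta)J_p\le J_{\hat p}\le(1+\theta)J_p.\tag{A.3}
$$

**Case 1: $\sigma\le24\sqrt\delta$.** Lemma A.1 gives $G(p,u)\le35\delta$. By (A.3), the error is at most $35\delta\theta$.

**Case 2: $\sigma>24\sqrt\delta$.** Here $G(p,u)\le2\sqrt\delta\sigma$ and $G(\hat p,u)\le3\sqrt\delta\sigma$. By (A.3), both infima in Lemma 1 can be restricted to the set where $J_p(\lambda,\kappa)\le8\sqrt\delta\sigma$. Fix a point of this set.

The function $\lambda\mapsto\psi(\lambda x)/\lambda$ is nondecreasing, and $\psi(x)\ge x^2/3$ on $[-1,1]$. If $\lambda>1$, we would have $J_p\ge\sigma^2/3>8\sqrt\delta\sigma$. So $\lambda\le1$, and then $\lambda p[(u-\kappa)^2]\le24\sqrt\delta\sigma$. Since $p[(u-\kappa)^2]\ge\sigma^2$,
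$$
\lambda\sigma\le24\sqrt\delta,\qquad\lambda^2p[(u-\kappa)^2]\le576\delta.
$$
Also $\sigma^2\ge p_\wedge/2\ge t^2$. Expanding $(u-\kappa)^2$ around $p[u]$ and using (A.1) gives $|(\hat p-p)[(u-\kappa)^2]|\le9t\sigma$. Finally, $|\psi(x)-x^2/2|\le|x|^3$ on $[-1,1]$, so
$$
|J_{\hat p}-J_p|\le\tfrac92\lambda t\sigma+\theta\lambda^2p[(u-\kappa)^2]\le108\,t\sqrt\delta+576\,\delta\theta.
$$
Taking infima completes the proof. ∎

## B Proofs for the Analysis of the Algorithm

### B.1 Three Lemmas

The first lemma is the total variance argument of [2], written for one step.

**Lemma B.1.** *Let $z:\mathbf S\to[0,M]$ and $z^\sharp=2Mz-z^2\in[0,M^2]$. If $p[z]-z(s)\le y$ with $y\ge0$, then*
$$
\sigma_p(z)^2+p[z^\sharp]\le z^\sharp(s)+2My.
$$

*Proof.* The left side equals $2Mp[z]-p[z]^2$. The map $x\mapsto2Mx-x^2$ has slope in $[0,2M]$ on $[0,M]$. ∎

Say that $\mu$ is *$(K,B)$-close to $p$ on $u$* if $|\mu[u]-p[u]|\le K(\sigma_p(u)/\sqrt H+B/H)$.

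**Lemma B.2.** *Let $h:\mathbf S\to[0,B]$, and put*
$$
F=3h-h^2/B\in[0,2B],\qquad f=F+(9K^2+4K+3)B.
$$
*Suppose that $\mu$ is $(K,B)$-close to $p$ on $h$, and that $\mu'$ is $(K,B)$-close to $p$ on $F$. Then, for $x,y\ge0$,*
$$
x+\gamma\mu[h]\le h(s)+y\quad\Longrightarrow\quad x+\gamma\mu'[f]\le f(s)+3y.
$$

*Proof.* Let $\Phi(z)=3z-z^2/B$ and $\sigma=\sigma_p(h)$. The hypothesis gives
$$
h(s)-p[h]\ge x-y-K\sigma/\sqrt H-(K+1)B/H.
$$
The slope of $\Phi$ on $[0,B]$ lies in $[1,3]$, so
$$
F(s)-\Phi(p[h])\ge x-3y-3K\sigma/\sqrt H-3(K+1)B/H.
$$
Moreover, $p[F]=\Phi(p[h])-\sigma^2/B$ and $\sigma_p(F)\le3\sigma$. Hence
$$
\mu'[F]\le\Phi(p[h])-\sigma^2/B+3K\sigma/\sqrt H+KB/H.
$$
Combine the last two displays and use $6K\sigma/\sqrt H\le\sigma^2/B+9K^2B/H$. This gives
$$
x+\mu'[F]\le F(s)+3y+(9K^2+4K+3)B/H.
$$
The claim follows because $F\ge0$ and $\gamma+1/H=1$. ∎

The third lemma is the leave-one-out device of [1].

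**Lemma B.3.** *Let $\mathbf U$ be a $\gamma$-contraction with fixed point $q$, each of whose coordinates depends only on the samples of its own pair. Fix $(s,a)$. Let $q^{(\kappa)}$ be the fixed point after the $(s,a)$ coordinate of $\mathbf U$ is replaced by the constant $\kappa$. For deterministic $\kappa$, the function $q^{(\kappa)}$ is independent of the samples at $(s,a)$, and*
$$
\|q^{(\kappa)}-q\|_\infty\le|\kappa-q(s,a)|.
$$

*Proof.* Independence holds by construction. The bound follows from $\|q^{(\kappa)}-q\|_\infty\le\max\{|\kappa-q(s,a)|,\ \gamma\|q^{(\kappa)}-q\|_\infty\}$. ∎

### B.2 Proof of Theorem 1

Condition on $\tilde q$. Write
$$
Q=q_\delta^*,\quad V=v_\delta^*,\quad\tilde v=v(\tilde q),\quad b=\tilde q-\mathcal T_0(\tilde q),\quad\Gamma(s,a)=V(s)-Q(s,a)\ge0.
$$
We often suppress $(s,a)$ and write $p$ for $p_{s,a}$. Put
$$
M=2(\epsilon_0+\sqrt\delta H^{3/2}),\qquad z=\tilde v-V+M/2,\qquad\theta=t\sqrt H/12\le1/12.
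$$
By (2.2) and Lemma 2, $0\le z\le M$. The proof applies (A.1) to $O(dn)$ functions in total. For large $c_0$, all these bounds hold together with probability at least $1-\eta$.

**Step 1: the one-step error.** Let $g=G(\nu_{s,a},\mathrm{id})+\gamma G(p_{s,a},V)$, and let $\hat g$ be its empirical version. Since $Q=\mathcal T_0(Q)-g$,
$$
\mathbf W(Q)-Q=b-\gamma(\hat p-p)[z]+g-\hat g.
$$
Apply Proposition A.1, (A.1), and the inequality $2t\sigma\le\theta\sigma^2/M+t^2M/\theta$. This gives
$$
|\mathbf W(Q)-Q|\le x:=|b|+\frac\theta M\sigma_p(z)^2+\xi,\qquad\xi:=t^2M(1+1/\theta)+cHe_n.\tag{B.1}
$$

**Step 2: a potential for the nominal dynamics.** We have $\mathcal T_0(Q)\ge Q$ and $\mathcal T_0(\tilde q)\le\tilde v(s)+|b|$. Subtracting gives $\gamma p[\tilde v-V]\le\tilde v(s)-V(s)+\Gamma+|b|$, and so
$$
p[z]-z(s)\le\Gamma+|b|+M/H.
$$
By Lemma B.1, the function $h_1=\theta z^\sharp/M\in[0,\theta M]$ satisfies
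$$
\frac\theta M\sigma_p(z)^2+\gamma p[h_1]\le h_1(s)+\Gamma/6+|b|+2\theta M/H.
$$
Let $h_2$ be the nominal optimal value function for the reward $|b|$. Then $0\le h_2\le\epsilon_0$ and $|b|+\gamma p[h_2]\le h_2(s)$. Hence $h=h_1+2h_2+2\theta M+H\xi$ satisfies
$$
x+\gamma p[h]\le h(s)+\Gamma/6.\tag{B.2}
$$
Both $h$ and $x$ take values in $[0,B]$, where
$$
B:=3\theta M+2\epsilon_0+H\xi\le c(\epsilon_0+H^2e_n).
$$
Here we used $t\sqrt H\le1$ and $Mt\sqrt H\le2\epsilon_0+2H^2t\sqrt\delta$. It remains to bound both errors in the theorem by $cB$.

**Step 3: the $q$-function.** The function $h$ does not depend on the new samples. By Lemma A.2, every $\mu'\in\mathcal B(\hat p_{s,a})$ is $(22,B)$-close to $p_{s,a}$ on $3h-h^2/B$. Apply Lemma B.2 to (B.2) with $\mu=p$. We obtain a deterministic $f$ with $0\le f\le B'$, where $B'=cB\ge B$, such that
$$
x+\gamma\mu'[f]\le f(s)+\Gamma/2\quad\text{for all }(s,a)\text{ and all }\mu'\in\mathcal B(\hat p_{s,a}).\tag{B.3}
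$$
Let $D=v(\hat q)-V$. By (2.1) and (B.1), each pair has some $\hat\mu\in\mathcal B(\hat p_{s,a})$ with
$$
|\hat q-Q-\gamma\hat\mu[D]|\le x.\tag{B.4}
$$
At $a=\hat\pi(s)$ we have $\hat q-Q=D(s)+\Gamma$. So (B.3) and (B.4) give
$$
\Gamma(s,\hat\pi(s))/2+\gamma\hat\mu[f-D]\le(f-D)(s).\tag{B.5}
$$
Evaluating this at a minimizer of $f-D$ shows that $f-D\ge0$.

At an action with $\Gamma=0$ we have $D(s)\ge\hat q-Q$. The same two inequalities give $(f+D)(s)\ge\gamma\hat\mu[f+D]$, so $f+D\ge0$ as well. Thus $|D|\le f$, and (B.4) yields $\|\hat q-Q\|_\infty\le2B'$.

**Step 4: the policy.** Let $h'=f-D\in[0,2B']$. This function depends on the samples, so we use Lemma B.3.

For each pair, cover $[Q(s,a)-2B',Q(s,a)+2B']$ by a grid of spacing at most $B'/H$ with at most $4H+2\le6n$ points. For each grid point $\kappa$, apply Lemma A.2 to $f+V-v(q^{(\kappa)})$, conditionally on the samples of the other pairs. By Step 3, one of these functions is within $B'/H$ of $h'$ and has span at most $4B'$. Therefore
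$$
|\hat\mu[h']-p[h']|\le4\sigma_p(h')/\sqrt H+50B'/H.
$$
Now apply Lemma B.2 to (B.5), with $K=25$, range $2B'$ and $y=0$. The first part of Lemma A.2 shows that any $\mu'\in\mathcal B(p)$ is admissible there. We obtain $f'$ with $0\le f'\le cB'$ and
$$
\Gamma(s,\hat\pi(s))/2+\gamma\mu'[f']\le f'(s)\quad\text{for all }s\text{ and all }\mu'\in\mathcal B(p_{s,\hat\pi(s)}).
$$
By (2.1), the loss $D'=V-v_\delta^{\hat\pi}\ge0$ satisfies $D'(s)=\Gamma(s,\hat\pi(s))+\gamma\mu'[D']$ for one such $\mu'$. Hence $(2f'-D')(s)\ge\gamma\mu'[2f'-D']$. Evaluating at a minimizer gives $D'\le2f'\le cB$. ∎

### B.3 Proof of Proposition 1

Put $t=\sqrt{L/m}\le H^{-1/2}$ and $\tilde v=v(\tilde q)\in[0,H]$. Here
$$
b=\tilde q-\mathcal T_0(\tilde q)=(\hat\nu-\nu)[\mathrm{id}]+\gamma(\hat p-p)[\tilde v].
$$
Apply (A.1) and Lemma B.3 with a grid of spacing $H/m$ on $[0,H]$. With probability at least $1-\eta$, every pair satisfies
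$$
|b|\le2t\,\sigma_p(\tilde v)+2t+5t^2H.
$$
Since $\gamma p[\tilde v]\le\mathcal T_0(\tilde q)\le\tilde v(s)+|b|$, we have $p[\tilde v]-\tilde v(s)\le1+|b|$. Taking the discounted sum of Lemma B.1 along any policy gives $\|\sigma_p(\tilde v)^2\|_*\le3H^2+2H\epsilon_0$. By the Cauchy-Schwarz inequality,
$$
\epsilon_0\le2t\sqrt{3H^3+2H^2\epsilon_0}+2tH+5t^2H^2\le11tH^{3/2}+3tH\sqrt{\epsilon_0}.
$$
Since $3tH\sqrt{\epsilon_0}\le\epsilon_0/2+\frac92t^2H^2$, we conclude that $\epsilon_0\le31tH^{3/2}$. ∎

## C Proofs of the Minimax Results

### C.1 Two Building Blocks

**Testing.** Suppose a base MDP has at least $|\mathbf S||\mathbf A|/8$ *test pairs*. For each test pair, suppose there is an alternative MDP such that:

- it differs from the base only in that pair's transition law;
- the KL divergence of the base law from the altered law is at most $1/(64n)$;
- the learner receives the same side information in both;
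- the robust $q$-functions differ by at least $\Lambda$ in sup norm.

Then the minimax error with $n|\mathbf S||\mathbf A|$ calls is at least $\Lambda/2$.

Indeed, some test pair is queried at most $8n$ times in expectation under the base. The divergence between the two laws of the transcript is this expected count times the divergence per query [10, Lemma 15.1], so it is at most $1/8$. By Pinsker's inequality their total variation distance is at most $1/4$. Two disjoint events therefore cannot each have probability $3/4$ under their respective laws.

**Leaks.** Let Assumption 1 hold and put $\alpha=(1-\gamma)/\gamma$, so that $\delta\le\alpha\le1/19$. An action *leaks at rate $x$* to a target state if it moves there with probability $x$ and otherwise stays put. If its reward is $r$ and the target has value $z\le rH$, repeating the action has nominal value
$$
z+(rH-z)\frac\alpha{\alpha+x}.\tag{C.1}
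$$
For the robust value, take $z$ to be the target's robust value, and replace $x$ by the largest rate $x^+$ available to the adversary. For $x\le\alpha$,
$$
x+\sqrt{\delta x(1-x)}\le x^+\le2x+2\delta\le4\alpha,\qquad\frac{dx^+}{dx}\ge1.\tag{C.2}
$$
To check this, note that $\mathrm{kl}(x^+,x)=\delta$, where $\mathrm{kl}$ is the Bernoulli divergence. The two bounds on $x^+$ follow from
$$
\frac{(y-x)^2}{2y}\le\mathrm{kl}(y,x)\le\frac{(y-x)^2}{x(1-x)}\qquad(y\ge x).
$$
Implicit differentiation gives
$$
\frac{dx^+}{dx}=\frac{x^+-x}{x(1-x)(\operatorname{logit}x^+-\operatorname{logit}x)}.
$$
This is at least $1$, because the derivative of the logit is at most $1/(x(1-x))$ on $[x,1/2]$.

Now lower a leak rate from $\alpha$ to $(1-\theta)\alpha$, with $0<\theta\le1/2$. All positive probabilities remain at least $p_\wedge$. Bounding KL by the chi-square divergence shows that the divergence per query is at most $4\theta^2/H$. So the testing condition holds if $\theta\le\frac1{16}\sqrt{H/n}$. By (C.1) and (C.2),
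$$
\text{the robust value of repeating the action rises by at least }(rH-z)\theta/25.\tag{C.3}
$$

Finally, let $\mathsf o$ be an absorbing state with reward $0$. Let $\mathsf b$ be a state with reward $1$ whose actions all leak to $\mathsf o$ at rate $\alpha$. Its nominal value is $H/2$. Its robust value is $H/2-\Delta$, where
$$
\frac H2\ge\Delta=\frac{H(\alpha^+-\alpha)}{2(\alpha^++\alpha)}\ge\frac{\sqrt\delta H^{3/2}}{11}.\tag{C.4}
$$

### C.2 Proof of Theorem 2

**Upper bounds.** With a warm start, use Theorem 1 if $n\ge HL$, and Lemma 2 otherwise. From scratch, split the samples into two halves and use Proposition 1 followed by Theorem 1. If a half has fewer than $HL$ samples per pair, return $0$, which has error at most $H$.

**The first warm-start term.** Use the states $\mathsf o$ and $\mathsf b$ and $|\mathbf S|-2$ test states. Every action at a test state has reward $1/2$ and leaks to $\mathsf b$ at rate $\alpha$. An alternative lowers one such rate to $(1-\theta)\alpha$, with $\theta=\min\{\frac12,\frac1{16}\sqrt{H/n}\}$.

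The nominal $q$-value of every test pair is $H/2$ in all these MDPs, so $q_0^*$ is the same. The altered action is robustly optimal in both the base and the alternative. By (C.3), its robust $q$-value rises by at least $\theta\Delta/25$. With (C.4), the error is at least $cH^2\sqrt{\delta/(n+H)}$.

**The first cold-start term.** Give the test actions reward $1$ and let them leak to $\mathsf o$ instead. The same $\theta$ gives a separation of $\theta H/25\ge c\sqrt{H^3/(n+H)}$.

**The rare-transition term.** Since $\mathcal E_{\rm cold}\ge\mathcal E_{\rm warm}$, it suffices to treat warm starts. If $\delta<40p_\wedge$, this term is at most a constant times the first. So assume $\delta\ge40p_\wedge$, and put $\ell=\log(e+\delta/p_\wedge)$ and $x=2p_\wedge\le\delta/20$.

Use the state $\mathsf o$, an absorbing state $\mathsf g$ with reward $1$, and $|\mathbf S|-2$ test states. Each test action has reward $1/2$. It moves to each of $\mathsf o$ and $\mathsf g$ with probability $x$, and otherwise stays put. Call this law $p$. An alternative $p'$ at one pair $(s,a)$ replaces $x$ by $(1-\theta)x$, where
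$$
\theta=\min\left\{\frac12,\frac1{26\sqrt{np_\wedge}}\right\}.
$$
The nominal $q$-values of test pairs are again always $H/2$. The divergence per query is at most $5\theta^2x\le1/(64n)$.

By (C.2) and data processing, every law in $\mathcal B(p)$ or $\mathcal B(p')$ leaves $s$ with probability at most $4x+2\delta\le3\delta$. Let $V$ be the robust value function of the base MDP. Then $V(s)\ge\frac12+\gamma(1-3\delta)V(s)$, so $V(s)\ge H/8$.

Since $\delta<\log(1/x)$, there is a $\lambda>0$ for which the density $w=e^{\lambda(\kappa-V)}$, normalized by $p[w]=1$, has divergence exactly $\delta$. That is, $p[\varphi(w)]=\delta$ with $\varphi(w)=w\log w-w+1$. This density and $(\lambda,\kappa)$ are primal and dual optimal. Using the same dual point for $p'$ gives
$$
\rho_\delta(p',V)-\rho_\delta(p,V)\ge\Lambda_0:=\frac{(p-p')[w]}\lambda=\frac{\theta x\,(w(\mathsf o)+w(\mathsf g)-2w(s))}\lambda.
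$$

We now bound $\Lambda_0$. We have $|w(s)-1|\le3\delta$ and $w(\mathsf g)\le w(s)$. Since $\varphi(w)\le(w-1)^2$, the states $s$ and $\mathsf g$ contribute at most $9\delta^2+x\le\delta/2$ to $p[\varphi(w)]$. So $W=w(\mathsf o)$ satisfies
$$
10\le\frac{\delta}{2x}\le\varphi(W)\le\frac\delta x.
$$
This forces $W\ge8$, and in that range $W\le\varphi(W)\le W\log W$. Hence $W\le\delta/x$ and $xW\ge\delta/(2\ell)$. Also $\lambda V(s)=\log(W/w(s))\le\ell$. Therefore
$$
\Lambda_0\ge\frac{\theta xW}{2\lambda}\ge\frac{\theta\delta H}{32\ell^2}.
$$

Let $\Lambda$ be the increase in $q^*_\delta(s,a)$ under the alternative, and let $\Lambda'\ge\Lambda$ be the increase in $v^*_\delta(s)$. No other state's value changes. By (2.1), $\Lambda\ge\gamma\Lambda_0+\gamma\mu(s)\Lambda'$ for some $\mu\in\mathcal B(p')$. Since $\mu(s)\ge1-3\delta$,
$$
\Lambda\ge\frac{\gamma\Lambda_0}{1-\gamma+3\delta}\ge\frac{\theta\delta H^2}{160\,\ell^2}.
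$$
The testing bound completes the proof. ∎

### C.3 Proof of Theorem 3

We add an action that is always nominally optimal and never improves the robust value. It makes the nominal value function constant on $\mathbf S$, so that $q_0^*$ reveals nothing about the original transitions.

**A risky state.** Put $x=\max\{p_\wedge,\min\{\delta,1/4\}\}$ and $k=\lceil\sqrt{2x/\delta}\rceil$. Add the $k_0=2k+1$ states $-k,\dots,k$. State $i$ has reward $(i+k)/(2k)$. The endpoints are absorbing. Under every action, an interior state moves left or right with probability $x$ each, and otherwise stays put. This walk is a martingale, so state $0$ has nominal value $H/2$.

The adversary can use probability $x(1+1/k)$ for moving left and $x(1-1/k)$ for moving right, since the divergence is at most $2x/k^2\le\delta$. Let $X_j$ be the resulting walk from $0$, let $\tau$ be its absorption time, and put
$$
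Z=E\sum_{j<\tau}\gamma^j=H(1-E\gamma^\tau).
$$
Before $\tau$, the expected increment of $X_j^2$ is at most $6x$. So $k^2E\gamma^\tau\le6xZ$, which gives $Z\ge(1/H+6x/k^2)^{-1}$.

The expected increment of $X_j$ before $\tau$ is $-2x/k$, so the value of this walk is $H/2-\gamma HZx/k^2$. Since $k^2\le2+4x/\delta$ and $x,\delta\ge1/H$,
$$
\frac{\gamma HZx}{k^2}\ge\frac{\gamma H}{k^2/(xH)+6}\ge\frac{\gamma H}{12}\ge\frac H{16}.
$$
Thus state $0$ has robust value at most $7H/16$.

**The reduction.** Given any MDP in the class, replace each reward $r$ by $r'=(15+r)/32\le1/2$. At every original state, add an action with reward $1/2$ that moves to state $0$.

The nominal optimal value is now $H/2$ at every original state. The nominal $q$-value of an original pair is therefore $r'+\gamma H/2$. So the whole nominal $q$-function can be written down without sampling.

The new action has robust $q$-value at most $1/2+7\gamma H/16\le15H/32$. Substituting into the Bellman equation shows that the robust $q$-function on the original pairs is $(15H+q_\delta^*)/32$.

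Each call to the enlarged MDP can be simulated with at most one call to the original one. A warm-start algorithm with error $\epsilon$ thus gives a cold-start algorithm with error $32\epsilon$. ∎

### C.4 Proof of Theorem 4

Use the states $\mathsf o$ and $\mathsf b$, an absorbing state $\mathsf z$ with reward $r_{\mathsf z}=3/8-\Delta/(4H)\in[1/4,3/8]$, and $|\mathbf S|-3$ test states. At each test state, one action $a_0$ has reward $1/2$ and moves to $\mathsf b$. The other actions form the test pairs. They have reward $r_{\mathsf z}+1/4$ and leak to $\mathsf z$ at rate $\alpha$. By (C.1), the values are:

| Policy at a test state | Nominal value | Robust value |
|---|---|---|
| Take $a_0$ | $H/2$ | $H/2-\gamma\Delta$ |
| Repeat a test action | $H/2-\Delta/4$ | $H/2-\Delta/2$ |

So $a_0$ is nominally optimal, while the test actions are robustly optimal. An alternative lowers one leak rate to $(1-\theta)\alpha$, where
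$$
\theta=\min\left\{\zeta,\ \tfrac1{16}\sqrt{H/n},\ \Delta/H\right\}\le1/2.
$$

The nominal value of repeating the altered action rises by at most $H\theta/12<\Delta/4$. Hence $v_0^*$ and the greedy actions do not change. The altered pair's nominal $q$-value changes by $\gamma\theta\alpha(H/2-r_{\mathsf z}H)\le\theta/4\le\zeta$, and no other entry changes. The base function $q_0^*$ is therefore an admissible $\tilde q$ for every alternative.

By (C.3), the altered pair's robust $q$-value rises by at least $\theta H/100$. The testing bound and (C.4) complete the proof. ∎

## D Proof of Theorem 5: $\chi_2$ Case

Since $D_{\rm KL}\le2D_{\chi_2}$, the proof of Lemma 2 still gives the bound $\sqrt\delta H^{3/2}$. Lemma A.1 also holds: its upper bound follows from the Cauchy-Schwarz inequality, and its lower bound from the same density as before. Hence Lemma A.2 holds.

Appendix B uses no other property of the KL divergence except Proposition A.1. So it suffices to prove that proposition with $e_n=t\sqrt\delta$, using $O(n)$ applications of (A.1).

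Let $0\le u\le1$. If $t^2\ge\delta$, the bound follows from Lemma A.1 and (A.2). Assume $t^2<\delta$. The duality formula for $\chi_2$ balls [8, 14] states that
$$
G(p,u)=\min_{\kappa\in[0,1]}J_p(\kappa),\qquad J_p(\kappa)=p[(u-\kappa)_+]+\sqrt{2\delta}\,\sigma_p(\min\{u,\kappa\}).
$$
Apply (A.1) to $(u-\kappa)_+$ and (A.2) to $\min\{u,\kappa\}$, for $\kappa$ in a grid of spacing $1/n$. Both functions are $1$-Lipschitz in $\kappa$, and $1/n\le t^2$. Hence, for all $\kappa\in[0,1]$,
$$
\begin{aligned}
|(\hat p-p)[(u-\kappa)_+]|&\le c\left(t\sqrt{p[(u-\kappa)_+]}+t^2\right),\\
|\sigma_{\hat p}(\min\{u,\kappa\})-\sigma_p(\min\{u,\kappa\})|&\le ct.
\end{aligned}\tag{D.1}
$$
Let $\kappa$ minimize $J_p$, and put $y=p[(u-\kappa)_+]$. The inequality $J_p(\kappa)\le J_p(1)$ gives
$$
y\le\sqrt{2\delta}\,\sigma_p((u-\kappa)_+)\le\sqrt{2\delta y},
$$
so $y\le2\delta$. In the same way, a minimizer $\hat\kappa$ of $J_{\hat p}$ has $\hat p[(u-\hat\kappa)_+]\le2\delta$. By (D.1), it then has $p[(u-\hat\kappa)_+]\le c\delta$. Thus $|J_{\hat p}-J_p|\le ct\sqrt\delta$ at both minimizers, which proves the required bound.

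For the lower bounds, we now have $x^+=x+\sqrt{2\delta x(1-x)}$, which satisfies (C.2). The proofs of the first warm-start term and of Theorem 4 therefore apply unchanged. The perturbation in Appendix C.3 has $\chi_2$ divergence $x/k^2\le\delta$, so the proof of Theorem 3 applies as well. ∎
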